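\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}

\title{A Short Proof of Cloud-mediated Self-triggered\\ Bounded Synchronization of Linear Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Namba and Takaba on self-triggered synchronization through a cloud repository. The theorem concerns identical linear agents on a fixed directed graph with a spanning tree. Given a synchronizing gain, a bound on the initial error, and a threshold with a positive limit, it asserts bounded synchronization without Zeno behavior. Our proof rests on one two-sided inequality between the triggering function and the true input error. One side bounds the synchronization error, and the other bounds the access intervals from below. The controller, the assumptions, and the tolerance are unchanged. An appendix shows that the tolerance itself, when positive, is a uniform ultimate bound, a boundary case that the original argument does not reach.
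\end{abstract}

\section{Introduction}
Synchronization of a multi-agent system requires the agents to exchange information, and continuous exchange is often too costly. Event-triggered and self-triggered controllers communicate only at selected instants (see the survey \cite{NGC}). Their analysis has two tasks: to bound the error caused by outdated information, and to exclude \emph{Zeno behavior}, that is, infinitely many communications in finite time.

In cloud-mediated control, the agents communicate only by reading and writing records in a shared repository. For single integrators, such schemes were studied by Adaldo \emph{et al.}~\cite{A15,A16}, Nowzari and Pappas~\cite{NP}, and Bowman \emph{et al.}~\cite{BNP}. Double integrators were treated by Adaldo \emph{et al.}~\cite{A18}. Namba and Takaba~\cite{NT} extended the approach to general linear agents, using an exponential estimate of the kind given by Almeida \emph{et al.}~\cite{ASP}.

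The proof in \cite{NT}, the only one we know for general linear agents, uses separate estimates for the two tasks. Most of its length goes into excluding Zeno behavior. That part expands the predicted trajectories, bounds $\e^{At}-I$, evaluates several convolution integrals, and distinguishes cases according to the sign of a growth exponent and the type of the access sequence.

In this paper, we show that this second analysis can be dropped. The triggering function $\sigma$ is the norm of a predicted input error plus a margin $g$. For the first task one shows that the prediction is wrong by at most $g$. The same fact gives both sides of
\[
\|\text{input error}\|\ \le\ \sigma\ \le\ \|\text{input error}\|+2g .
\]
The right-hand side starts from zero at each access and initially grows at a bounded rate, which settles the second task.

The controller and the theorem are those of \cite{NT}. The idea of justifying the bound on the neighbors' unknown inputs by showing that no agent can violate the threshold first is due to Adaldo \emph{et al.}~\cite{A18} and is also used in \cite{NT}. Excluding Zeno behavior by a positive threshold and a bounded error derivative is standard; see Seyboth \emph{et al.}~\cite{SDJ}. The two-sided inequality is elementary, and we claim no priority for it over the analyses of integrator agents in \cite{A15,A16,A18}. Our contributions are the resulting short proof for general linear agents and the boundary case in the appendix.

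\paragraph{Notational Conventions:}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\otimes$ for the Kronecker product, and $\mathbf{1}_N$ for the vector of $N$ ones. A reversed bracket, as in $[a,b[$, excludes an endpoint. A signal without an agent index is the stack of the signals of all agents.

\section{Problem Formulation}
\subsection{Agent Model}
There are $N$ agents, with states $x_i\in\mathbb{R}^n$, inputs $u_i\in\mathbb{R}^m$, and dynamics
\begin{equation}\label{eq:agent}
\dot x_i=Ax_i+Bu_i,\qquad i=1,\dots,N .
\end{equation}

\subsection{Communication Model}
\subsubsection{Cloud Repository}
Agent $i$ accesses the cloud instantaneously at times $0=t_i^0<t_i^1<\cdots$. At $t_i^l$ it reads the records of its neighbors and replaces its own record by $(t_i^l,x_i(t_i^l),u_i(t_i^l),t_i^{l+1})$. The value $t_i^{l+1}=\infty$ means that it never returns.

We spell out two conventions left implicit in \cite{NT}. Simultaneous accesses are served one at a time, in any order. Before its first access, agent $j$ has the record $(0,x_j(0),0,0)$, so the initial states are available at time $0$.

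\subsubsection{Accessibility Graph}
Let $\cN_i$ be the set of neighbors of $i$, that is, the agents $j\ne i$ whose records it may read. The accessibility graph has an edge from $j$ to $i$ when $j\in\cN_i$. Row $i$ of its Laplacian $L$, denoted by $L_i$, has $|\cN_i|$ in position $i$, $-1$ in the positions $j\in\cN_i$, and zeros elsewhere.

\begin{assumption}\label{as:graph}
The graph is fixed and contains a directed spanning tree.
\end{assumption}

Under this assumption, zero is an algebraically simple eigenvalue of $L$ \cite{RB}. Let $\lambda_2,\dots,\lambda_N$ be the other eigenvalues, and let $\phi^\T L=0$ with $\phi^\T\mathbf{1}_N=1$. The projection $\Pi:=I_N-\mathbf{1}_N\phi^\T$ satisfies $\Pi L=L\Pi=L$.

\subsection{Problem Description}
The synchronization error is $\delta:=(\Pi\otimes I_n)x$. A constant $\eta_0>0$ is given. \emph{Bounded synchronization with tolerance $\epsilon$} means that
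\[
\|\delta(0)\|<\eta_0\ \Longrightarrow\ \limsup_{t\to\infty}\|\delta(t)\|\le\epsilon .
\]
The error is \emph{uniformly ultimately bounded} (UUB) with constants $b^\natural,c^\natural>0$ if, for every $d^\natural\in\,]0,c^\natural[$, there is a time $T^\natural$ such that
\[
\|\delta(0)\|<d^\natural\ \Longrightarrow\ \|\delta(t)\|\le b^\natural\quad\text{for all }t\ge T^\natural .
\]

\section{Cloud-mediated Self-triggered Synchronization}
We first recall the controller of \cite{NT} and prove the two-sided inequality. We then exclude Zeno behavior and conclude with the theorem.

\subsection{Controller and Basic Estimate}
Fix a gain $F\in\mathbb{R}^{m\times n}$ with the following property.

\begin{assumption}\label{as:gain}
$A-\lambda_iBF$ is Hurwitz for $i=2,\dots,N$.
\end{assumption}

The ideal feedback is $z_i:=F\sum_{j\in\cN_i}(x_j-x_i)=-(L_i\otimes F)\delta$. Agent $i$ applies its sampled value,
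\[
u_i(t)=z_i(t_i^l),\qquad t\in[t_i^l,t_i^{l+1}[ .
\]
In terms of the input error $\tilde u_i:=u_i-z_i$, the relations $\Pi L=L\Pi=L$ and \eqref{eq:agent} give
\begin{equation}\label{eq:delta}
\dot\delta=\cA\delta+\cB'\tilde u,\qquad
\cA:=I_N\otimes A-L\otimes BF,\qquad \cB':=\Pi\otimes B .
\end{equation}
Both $\delta$ and $\cB'\tilde u$ lie in the $\cA$-invariant subspace $\mathcal{S}:=\operatorname{im}(\Pi\otimes I_n)$. Take any $\kappa,\lambda,\kappa_\theta>0$ and $\theta\in\mathbb{R}$ such that
\begin{equation}\label{eq:exp}
\|\e^{\cA t}v\|\le\kappa\e^{-\lambda t}\|v\|,\qquad
\|\e^{At}\|\le\kappa_\theta\e^{\theta t}\qquad(v\in\mathcal{S},\ t\ge0).
\end{equation}
Such constants exist: triangularizing $L$ on $\operatorname{im}\Pi$ over $\mathbb{C}$ makes $\cA|_{\mathcal S}$ block triangular with the Hurwitz diagonal blocks $A-\lambda_iBF$.

For parameters $s_0\ge s_\infty>0$ and $\lambda_s>0$, define
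\begin{align*}
s(t)&:=s_\infty+(s_0-s_\infty)\e^{-\lambda_st},\\
\eta(t)&:=\kappa\e^{-\lambda t}\eta_0+\kappa\sqrt N\|\cB'\|\int_0^t\e^{-\lambda r}s(t-r)\dd r,\\
\mu_j(t)&:=\beta_j\eta(t)+s(t),\qquad \beta_j:=\|L_j\otimes F\| .
\end{align*}
Note that $s_\infty\le s\le s_0$ and $\eta\le\bar\eta:=\kappa\eta_0+\kappa\sqrt N\|\cB'\|s_0/\lambda$.

At $t_i^l$, agent $i$ reads the next access time $\bar t_j\ge t_i^l$ of each neighbor $j$. It forms a prediction $\hat x_j$ by solving \eqref{eq:agent} from the recorded time and state, with the recorded input until $\bar t_j$ and zero input afterwards. This prediction is exact until $\bar t_j$, so $z_i(t_i^l)$ is available to the agent. It predicts its own state as $\hat x_i$ by holding its input, and sets $\hat z_i:=F\sum_{j\in\cN_i}(\hat x_j-\hat x_i)$. The access rule is
\begin{align}
g_i^l(t)&:=\|B\|\|F\|\kappa_\theta\sum_{j\in\cN_i:\ \bar t_j<t}\ \int_{\bar t_j}^t\e^{\theta(t-\tau)}\mu_j(\tau)\dd\tau,\label{eq:g}\\
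\sigma_i^l(t)&:=\|z_i(t_i^l)-\hat z_i(t)\|+g_i^l(t),\label{eq:sigma}\\
t_i^{l+1}&:=\inf\{t>t_i^l\mid\sigma_i^l(t)\ge s(t)\}.\label{eq:rule}
\end{align}
The function $\sigma_i^l$ is continuous and vanishes at $t_i^l$. Hence $t_i^{l+1}>t_i^l$, and
\begin{equation}\label{eq:cross}
\sigma_i^l<s\ \text{ on }[t_i^l,t_i^{l+1}[,\qquad
\sigma_i^l(t_i^{l+1})=s(t_i^{l+1})\ \text{ if }t_i^{l+1}<\infty .
\end{equation}
Proceeding from one access to the next defines the closed loop on a maximal interval $[0,T^\#[$, on which $\delta$ is continuous and $\tilde u$ is right-continuous. The time $T^\#$ can be finite only if some agent accesses infinitely often before it.

\begin{lemma}\label{lem:main}
Let $\|\delta(0)\|<\eta_0$. For all $t\in[0,T^\#[$ and all $i$, we have $\|\tilde u_i(t)\|\le s(t)$, $\|\delta(t)\|\le\eta(t)$, and
\begin{equation}\label{eq:two}
0\ \le\ \sigma_i^l(t)-\|z_i(t_i^l)-z_i(t)\|\ \le\ 2g_i^l(t)
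\qquad\text{whenever }t_i^l\le t\le t_i^{l+1}.
\end{equation}
\end{lemma}

\begin{proof}
First consider a time $t<T^\#$ such that $\|\tilde u_j\|\le s$ on $[0,t[$ for all $j$. Then $\|\tilde u\|\le\sqrt N s$ there, so variation of constants in \eqref{eq:delta}, with \eqref{eq:exp}, gives $\|\delta\|\le\eta$ on $[0,t]$. Consequently $\|u_j\|\le\|z_j\|+\|\tilde u_j\|\le\mu_j$ on $[0,t[$. If $t_i^l\le t\le t_i^{l+1}$, the predictions made at $t_i^l$ omit only the neighbors' inputs after the times $\bar t_j$, so
\begin{equation}\label{eq:pred}
z_i(t)-\hat z_i(t)=F\sum_{j\in\cN_i:\ \bar t_j<t}\ \int_{\bar t_j}^t\e^{A(t-\tau)}Bu_j(\tau)\dd\tau .
\end{equation}
Comparison with \eqref{eq:g} gives $\|z_i(t)-\hat z_i(t)\|\le g_i^l(t)$. Thus replacing $\hat z_i(t)$ by $z_i(t)$ changes the norm in \eqref{eq:sigma} by at most $g_i^l(t)$, which is \eqref{eq:two}.

It remains to show that $\max_j\|\tilde u_j\|$ never exceeds $s$. Otherwise, let $t$ be the infimum of the times at which it does. By right-continuity, $\|\tilde u_i(t)\|\ge s(t)$ for some $i$. But the first paragraph applies to this $t$. Choosing $l$ with $t\in[t_i^l,t_i^{l+1}[$, we obtain $\|\tilde u_i(t)\|\le\sigma_i^l(t)<s(t)$ from the left inequality in \eqref{eq:two} and from \eqref{eq:cross}. This is a contradiction.
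\end{proof}

\subsection{Exclusion of Zeno Behavior}
We now use the right inequality in \eqref{eq:two}.

\begin{lemma}\label{lem:zeno}
There are constants $\tau_i^\star>0$ such that every trajectory with $\|\delta(0)\|<\eta_0$ has $T^\#=\infty$ and satisfies $t_i^{l+1}-t_i^l\ge\tau_i^\star$ at every access $t_i^l$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:main} and \eqref{eq:delta}, $\|\dot\delta\|\le\nu:=\|\cA\|\bar\eta+\sqrt N\|\cB'\|s_0$ between accesses, so $z_i$ is Lipschitz with constant $\beta_i\nu$. Let $t_i^{l+1}<T^\#$ and $h:=t_i^{l+1}-t_i^l$. If $h\le1$, then \eqref{eq:cross}, \eqref{eq:two}, and \eqref{eq:g} with $\bar t_j\ge t_i^l$ give
\begin{equation}\label{eq:dwell}
s_\infty\le\sigma_i^l(t_i^{l+1})\le\beta_i\nu h+2g_i^l(t_i^{l+1})\le\gamma_ih,
\end{equation}
where $\gamma_i:=\beta_i\nu+2\|B\|\|F\|\kappa_\theta\e^{|\theta|}\sum_{j\in\cN_i}(\beta_j\bar\eta+s_0)$. Hence $h\ge\tau_i^\star:=s_\infty/(s_\infty+\gamma_i)$, which also holds if $h>1$. No agent can therefore access infinitely often in bounded time, and $T^\#=\infty$.
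\end{proof}

\begin{remark}
Line \eqref{eq:dwell} replaces the trajectory expansions and case distinctions in the proof of \cite[Lemma~3]{NT}. Our $\tau_i^\star$ differs from the constant computed there, which is not part of the statement of the theorem. That computation uses $\|F(\e^{Ah}-I)y\|\le\|\e^{Ah}-I\|\,\|Fy\|$, which needs correction for general $F$. For $A=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, $F=[1,\ 1]$, and $y=[1,\ -1]^\T$, the left side is $h$ and the right side is $0$. No such step occurs above.
\end{remark}

\subsection{Analysis of Bounded Synchronization}

\begin{theorem}[Namba and Takaba {\cite[Theorem~1]{NT}}]\label{thm}
Let Assumptions~\ref{as:graph} and~\ref{as:gain} hold, and let $\eta_0>0$. For every initial state with $\|\delta(0)\|<\eta_0$, the closed loop under the rule \eqref{eq:rule} is defined for all $t\ge0$, has no Zeno behavior, and satisfies
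\[
\limsup_{t\to\infty}\|\delta(t)\|\le\epsilon:=\frac{\kappa\sqrt N\|\cB'\|s_\infty}{\lambda}.
\]
The error is UUB with constants $b^\natural\ge\epsilon$ and $c^\natural\le\eta_0$; any $b^\natural>\epsilon$ and any $c^\natural\in\,]0,\eta_0]$ may be taken.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:main} and~\ref{lem:zeno}, there is no Zeno behavior and $\|\delta(t)\|\le\eta(t)$ for all $t\ge0$. By dominated convergence, $\eta(t)\to\epsilon$. Since $\eta$ does not depend on the initial state, both remaining claims follow.
\end{proof}

\begin{remark}
The UUB clause of \cite[Theorem~1]{NT} can also be read as allowing the choice $b^\natural=\epsilon>0$. The original proof deduces that clause from $\|\delta\|\le\eta\to\epsilon$, which covers only $b^\natural>\epsilon$, since $\eta$ may stay above its limit. Proposition~\ref{prop} in the appendix shows that the stronger reading is true as well. Nothing above depends on it.
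\end{remark}

\section{Concluding Remarks}
We have reproved the theorem of Namba and Takaba with its original controller, assumptions, and tolerance. The estimate of the prediction error that makes the access rule safe also keeps the accesses apart. The proof of Theorem~\ref{thm} therefore needs no separate analysis of the predicted trajectories, and it treats all signs of $\theta$ at once.

\appendix
\section{The Boundary Value $b^\natural=\epsilon$}

\begin{proposition}\label{prop}
In the setting of Theorem~\ref{thm}, suppose that $\epsilon>0$. Then there is a time $T^\natural$ such that $\|\delta(0)\|<\eta_0$ implies $\|\delta(t)\|\le\epsilon$ for all $t\ge T^\natural$.
\end{proposition}

\begin{proof}
Otherwise there are trajectories with $\|\delta(0)\|<\eta_0$, indexed by $k$, and times $T_k\to\infty$ with $\|\delta(T_k)\|>\epsilon$. We suppress the index of the trajectory and pass to subsequences freely. We show that the estimates of Lemma~\ref{lem:main} become equalities in the limit, and that these equalities are incompatible. Note that $B\ne0$, since $\epsilon>0$.

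\emph{Step 1: there are long intervals without accesses.}
Variation of constants in \eqref{eq:delta} gives
\[
\kappa\|\cB'\|\int_0^{T_k}\e^{-\lambda(T_k-\tau)}\bigl[\sqrt Ns(\tau)-\|\tilde u(\tau)\|\bigr]\dd\tau\ \le\ \eta(T_k)-\epsilon\ \longrightarrow\ 0 .
\]
The bracket is nonnegative, and it is at least $(\sqrt N-\sqrt{N-3/4})s_\infty$ whenever some $\|\tilde u_i\|\le s_\infty/2$. The latter holds at all times if $\beta_i=0$. Otherwise, by the Lipschitz bound on $z_i$, it holds for a time $s_\infty/(2\beta_i\nu)$ after each access of $i$. Hence all $\beta_i$ are positive, so $F\neq0$ and every agent has a neighbor. Moreover, for each $R>1$, the interval $[T_k-R,T_k-1/R]$ contains no access when $k$ is large.

Among the latest accesses of the $N$ agents before $T_k-1$, let $t_i^l$ be the one served first. We may assume that $i$ does not depend on $k$. Each $j\in\cN_i$ was served afterwards, so the time $\bar t_j$ read by $i$ is no later than the latest access of $j$. Thus $T_k-\bar t_j\to\infty$. Since $g_i^l(T_k-1)<s_0$ and $\mu_j\ge s_\infty$, formula \eqref{eq:g} forces $\theta<0$. Put
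\[
G:=F\int_0^\infty\e^{Ar}B\dd r,\qquad \Gamma:=\frac{\|B\|\|F\|\kappa_\theta}{|\theta|}>0,\qquad\text{so that }\|G\|\le\Gamma .
\]

\emph{Step 2: the limit is an equality case.}
The inputs are uniformly bounded, so by Step~1 we may assume that $u(T_k-r)\to u^*$ for every $r>0$, with $u^*$ independent of $r$. Apply variation of constants and dominated convergence to $\dot\delta=(I_N\otimes A)\delta+\cB'u$. Since $\theta<0$,
\[
\delta(T_k-r)\to\delta^*:=\Bigl(\Pi\otimes\int_0^\infty\e^{A\tau}B\dd\tau\Bigr)u^*\qquad\text{for every }r\ge0 .
\]
For $r>0$, the corresponding limits of $z$ and $\tilde u$ are $z^*:=-(L\otimes F)\delta^*=-(L\otimes G)u^*$ and $\tilde u^*:=u^*-z^*$. Each block of $\tilde u^*$ has norm at most $s_\infty$. The same passage to the limit in \eqref{eq:delta} gives $\delta^*=\int_0^\infty\e^{\cA r}\cB'\tilde u^*\dd r$, whence
\[
\epsilon\le\|\delta^*\|\le\int_0^\infty\|\e^{\cA r}\cB'\tilde u^*\|\dd r
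\le\frac\kappa\lambda\|\cB'\tilde u^*\|\le\frac\kappa\lambda\|\cB'\|\|\tilde u^*\|\le\epsilon .
\]
Equality holds throughout. In particular, $\|\delta^*\|=\epsilon$ and every block of $\tilde u^*$ has norm $s_\infty$. Equality in the triangle inequality makes $\e^{\cA r}\cB'\tilde u^*$ a multiple of $\delta^*$ for every $r$, including $r=0$ by continuity. Recall that for any matrix $X$,
\begin{equation}\label{eq:sv}
\|Xv\|=\|X\|\|v\|\ \Longrightarrow\ X^\T Xv=\|X\|^2v .
\end{equation}
With $X=\cB'$, this shows that $\tilde u^*$ is a multiple of $(\cB')^\T\delta^*$.

\emph{Step 3: the access rule excludes this case.}
Letting $k\to\infty$ in $\sigma_i^l(T_k-1)<s(T_k-1)$ and using \eqref{eq:pred}, we get
\begin{equation}\label{eq:limit}
\Bigl\|\tilde u_i^*+G\sum_{j\in\cN_i}u_j^*\Bigr\|+\Gamma\sum_{j\in\cN_i}(\beta_j\epsilon+s_\infty)\le s_\infty .
\end{equation}
The first term is at least $s_\infty-\Gamma\sum_{j\in\cN_i}\|u_j^*\|$. So, for every $j\in\cN_i$, both inequalities in
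\[
\|u_j^*\|\le\|z_j^*\|+\|\tilde u_j^*\|\le\beta_j\epsilon+s_\infty
\]
are equalities. Fix such a $j$. Then $z_j^*=c\,\tilde u_j^*$ for some $c>0$, and $\|(L_j\otimes F)\delta^*\|=\beta_j\|\delta^*\|$. By \eqref{eq:sv}, $\delta^*=L_j^\T\otimes v$ for some $v$. Since $L_j\Pi=L_j$, Step~2 gives $\tilde u^*=L_j^\T\otimes w$ for some $w$.

All blocks of $\tilde u^*$ have the same positive norm, so all entries of $L_j$ have the same nonzero modulus. This forces $N=2$ and $\tilde u_i^*=-\tilde u_j^*$. The two agents are neighbors of each other, so $z_i^*=-z_j^*=c\,\tilde u_i^*$ and $u_i^*=-u_j^*$. Therefore
\[
2Gu_j^*=G(u_j^*-u_i^*)=z_i^*=c\,\tilde u_i^* .
\]
The first term of \eqref{eq:limit} now equals $(1+c/2)s_\infty>s_\infty$, a contradiction.
\end{proof}

\end{document}
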